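# NEAREST NEIGHBOR REGRESSION WITH HEAVY-TAILED ERRORS IN A NORMED PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform consistency of nearest neighbor regression with general weights rests on the fact that $n$ points have polynomially many orderings by Euclidean distance. We show that the maximum number of orderings over all norms on the plane is $2^{n+O(\log n)}$. The structure behind this count gives an a.s. uniform rate for the stochastic error, valid for every planar norm and design when the errors are dominated by a variable with a finite moment of order $r>1$. The rate involves the total variation of the weights. When $o(n)$ neighbors are used it cannot be improved over the class of weights considered, even for one smooth norm arbitrarily close to the Euclidean norm. In particular, take weights of size $O(1/k)$ on the $k$ nearest neighbors, with sum tending to one, $n^{1/r}=O(k)$ and $k=o(n)$. The estimator is strongly uniformly consistent for all planar norms, compactly supported designs and continuous regression functions if and only if the total variation of the weights tends to zero.

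*AMS subject classifications.* Primary 60F15; secondary 62G08, 52A10, 52C45.

*Key words and phrases.* Nearest neighbor regression, heavy-tailed distributions, normed plane, single-peaked orderings, lower bounds.

## 1. Introduction.

The nearest neighbor method can be used with any norm, and all norms on $R^d$ are equivalent. One might therefore expect its consistency theory not to depend on the norm. We show that this is false already in the plane, and we find the sharp replacement for the Euclidean results of Mukerjee (1993).

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. in $R^2\times R$, with regression function $m$ and errors $\varepsilon_i=Y_i-m(X_i)$. Write $S$ for the support of $X_1$ and $\|T\|_S=\sup_{x\in S}|T(x)|$. Given a norm $\|\cdot\|$, let $\pi_x(1),\dots,\pi_x(n)$ list $1,\dots,n$ by increasing $\|X_i-x\|$, the smaller index coming first in a tie. For real weights $c_{in}$, with $c_{n+1,n}=0$, put

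$$m_n(x)=\sum_{i=1}^n c_{in}Y_{\pi_x(i)},\qquad \Delta_n=\sup_{x\in R^2}\Big|\sum_{i=1}^n c_{in}\varepsilon_{\pi_x(i)}\Big|,\qquad V_n=\sum_{i=1}^n|c_{in}-c_{i+1,n}|.$$

Uniform convergence of $m_n$ was studied by Devroye (1978) and Cheng (1984). Mukerjee (1993) assumed only a moment of order $r>1$. Apart from conditions controlling the bias, he needed only $\sum_i|c_{in}|=O(1)$ and $\max_i|c_{in}|\le1/f$ with $f/(n^{1/r}\log n)\to\infty$. The weights may oscillate freely. This is possible because Euclidean bisectors are hyperplanes, so that in the plane $\pi_x$ takes $O(n^4)$ values.

Good and Tideman (1977) found the exact Euclidean count. Escoffier, Spanjaard and Tydrichová (2022) obtained the order $n^4$ for the $\ell_1$ and $\ell_\infty$ planes. For a general planar norm, Naszódi and Taschuk (2010) proved that the balls have Vapnik–Chervonenkis (VC) dimension at most three. No such bound holds in higher dimensions; see their paper and Bhusal, Do, Merkurjev, Miller and Wojtowytsch (2026). The planar VC bound controls the *set* of the $k$ nearest neighbors, but gives no polynomial bound on their *orderings*. Indeed, two bisectors may meet infinitely often [Corbalan, Mazon and Recio (1996)].

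In Section 2 we show that the maximum number of orderings lies between $2^{n-1}$ and $n^{16}2^{n-1}$, and that every ordering is a shuffle of one of at most $n^{16}$ pairs of lists. In Section 3 we consider weights of size $O(1/f)$ on the first $O(k)$ ranks, with bounded absolute sum and $V_n=O(v)$, where $f\le k\le n$ and $(\log n)/f\le v\le1$. For every norm we prove that $\Delta_n=O(R_n)$ a.s., where

$$R_n=\frac{n^{1/r}}{f}+v^{1-1/r}\Big(\frac kf\Big)^{1/r}+\sqrt{v\log\frac{ek}{f}}.\tag{1.1}$$

In Section 4 we show that (1.1) is the exact worst-case rate for this class when $k=o(n)$. We also show that $V_n\to0$ is necessary for consistency under all norms. A single smooth, arbitrarily small perturbation of the Euclidean norm serves for both purposes. Section 5 describes the limits of these results.

## 2. Orderings by distance.

In this section $\pi_x$ refers to fixed points $p_1,\dots,p_n\in R^2$, not necessarily distinct. An *axis* is an arrangement of $1,\dots,n$ in a row. Following Black (1948), an ordering $\pi$ is *single-peaked* on an axis if each initial segment $\{\pi(1),\dots,\pi(j)\}$ is an interval of the axis. Each axis carries $2^{n-1}$ such orderings.

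**THEOREM 2.1.** (a) *For every norm on $R^2$ and all $p_1,\dots,p_n$, there are at most $n^{16}$ axes such that every $\pi_x$, $x\in R^2$, is single-peaked on one of them. In particular, $\pi_x$ takes at most $n^{16}2^{n-1}$ values.*

(b) *There is a norm on $R^2$ such that, for every $n$ and any $n$ distinct points of a horizontal line, all $2^{n-1}$ orderings that are single-peaked on the left-to-right axis occur among the $\pi_x$.*

We begin with some reductions for (a), assuming $n\ge3$ since the other cases are trivial. Choose a finite set $T$ of points $x$ realizing all the orderings. For small $\eta>0$ and every $x\in T$, the numbers

$$d_i(x)=\|p_i-x\|+i\eta$$

are distinct, and $\pi_x$ lists them in increasing order. These finitely many strict inequalities survive small changes of the norm and of the points. We may therefore assume that the norm is strictly convex and $C^1$ off the origin, that the $p_i$ are distinct, and that $T$ avoids all lines through two of the $p_i$. Until the end of the proof of (a), orderings are those given by the $d_i$.

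These lines divide the plane into at most $n^4$ open convex cells. Fix a cell $\Omega$. For $x\in\Omega$ no two of the vectors $p_i-x$ are parallel, so their counterclockwise cyclic order does not depend on $x$. We place the indices on a cycle in this order.

The first lemma is a relative of the monotonicity lemma for normed planes [see Martini, Swanepoel and Weiss (2001)].

**LEMMA 2.2.** *Let $y\ne y'$ be in $\Omega$ and put $h_i=d_i(y')-d_i(y)$. The cycle can be cut open into a row in which*

$$h_j<\max(h_i,h_l)\quad\text{whenever } j \text{ lies strictly between } i \text{ and } l.\tag{2.1}$$

*Consequently, no four distinct indices $i,j,i',j'$, in this cyclic order, satisfy $\min(h_i,h_{i'})\ge\max(h_j,h_{j'})$.*

PROOF. Let $w=y-y'$, and let $\psi(z)$ be the derivative of the norm at $z\neq0$ in the direction $w$. Then

$$h_i=\int_0^1\psi(p_i-y+tw)\,dt.$$

The function $\psi$ is continuous and depends only on the angle from $w$ to $z$. If $z$ is not parallel to $w$, then $t\mapsto\|z+tw\|$ is strictly convex. Hence $\psi$ is strictly decreasing for angles in $[0,\pi]$ and strictly increasing for angles in $[\pi,2\pi]$.

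As $t$ runs over $[0,1]$, the angle of $p_i-y+tw$ stays in one of the sets $\{0\}$, $(0,\pi)$, $\{\pi\}$, $(\pi,2\pi)$. Two of these angles never coincide, so their order is constant. In this order $h$ consists of a strictly decreasing run followed by a strictly increasing run, either of which may be empty. This gives (2.1). For the last assertion, note that one of $i,i'$ lies between $j$ and $j'$ in the row. □

Fix indices $a\ne b$. Let $\Gamma$ be the closed arc of the cycle from $a$ to $b$, and $\Gamma'$ the closed arc from $b$ to $a$, each with its natural order. A *gap* is an edge of the cycle. A *span* is a pair $i<j$ in one of these arcs, identified with the set of gaps between $i$ and $j$ in that arc. It is *rising* at $y$ if $d_i(y)<d_j(y)$, and *falling* otherwise.

**LEMMA 2.3.** *Let $Z\subset\Omega$ be a finite set on which $d_b-d_a$ is constant, and at each point of which the $d_i$ are distinct. Then $Z$ splits into at most $n^4$ pieces $W$ with the following properties.*

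(i) *If $i$ is interior to $\Gamma$ and $j$ is interior to $\Gamma'$, then $d_i-d_j$ has constant sign on $W$.*

(ii) *Put $W_A=\{y\in W: A\text{ is rising at }y\}$. If $A$ and $B$ are disjoint spans of the same arc, then one of $W_A,W_B$ contains the other.*

PROOF. For $y\ne y'$ in $Z$ we have $h_a=h_b$. By (2.1), $h-h_a$ is positive on the interior of one arc and negative on the interior of the other. Write $y\prec y'$ if it is positive inside $\Gamma$ and negative inside $\Gamma'$. Increments add and $n\ge3$, so $\prec$ is a total order on $Z$. Each difference in (i) is monotone in this order, and one cut of $Z$ fixes its sign.

Let $y\prec y'$. We claim that

$$h_l>\min(h_i,h_j)\quad\text{for } i<l<j \text{ in }\Gamma.\tag{2.2}$$

Otherwise $\min(h_i,h_j)\ge h_l>h_a=h_b$. Then $i$ and $j$ are interior to $\Gamma$, and the indices $i,l,j,a$ contradict Lemma 2.2.

Now take disjoint spans $A=(i,j)$ and $B=(i',j')$ of $\Gamma$, with $j\le i'$. Suppose that $y\prec y'$, that only $A$ is rising at $y$, and that only $B$ is rising at $y'$. Then $h_j<h_i$ and $h_{i'}<h_{j'}$. Thus $\min(h_j,h_{i'})<\min(h_i,h_{j'})$, contrary to (2.2).

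It follows that all points where only $B$ is rising precede all points where only $A$ is rising. One cut separates these two sets and secures (ii) for $A,B$. The same argument, with $\prec$ reversed, applies to $\Gamma'$. Altogether we use at most $\binom n2+\binom n3+\binom n4<n^4$ cuts. □

**LEMMA 2.4.** *Let $A_1,\dots,A_N$ be nonempty intervals of a finite ordered set, each labelled rising or falling. Assume that $A_\alpha$ meets $A_\beta$ whenever $\alpha<\beta$, $A_\alpha$ is rising and $A_\beta$ is falling. Then there are $t\in\{0,\dots,N\}$ and a point $s$ such that an interval $A_\alpha$ not containing $s$ is rising if and only if $\alpha>t$.*

PROOF. Let $t$ be the largest number for which the rising intervals among $A_1,\dots,A_t$ have a nonempty intersection $H$; an empty family has the whole set as its intersection. If $t=N$, take any $s\in H$.

Otherwise $A_{t+1}$ is rising and misses $H$. By symmetry suppose that it lies to the right of $H$, and let $s$ be the right endpoint of $H$. Then $s$ is the right endpoint of a rising $A_\alpha$ with $\alpha\le t$. Every falling $A_\beta$ with $\beta>t$ meets both $A_\alpha$ and $A_{t+1}$, and so contains $s$. Every rising interval of index at most $t$ also contains $s$. □

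PROOF OF THEOREM 2.1. (a) It suffices to find $n^{12}$ axes for each cell. If all points of $T\cap\Omega$ give the same ordering, one axis is enough.

Otherwise choose $\delta>0$ smaller than all $|d_i(x)-d_j(x)|$ with $x\in T$, $i\ne j$. Move each $x\in T\cap\Omega$ along a segment towards a point of $T\cap\Omega$ with a different ordering, and stop when $\min_{i\ne j}|d_i-d_j|$ first equals $\delta$. The ordering has not changed, and now $d_b-d_a=\delta$ for some $a,b$. The resulting points thus fall into at most $n^2$ sets $Z$ as in Lemma 2.3, and hence into at most $n^6$ pieces.

Fix a piece $W$, and list the spans of $\Gamma$ by nondecreasing cardinality of $W_A$. If $\alpha<\beta$ and $A_\alpha,A_\beta$ are disjoint, then (ii) gives $W_{A_\alpha}\subset W_{A_\beta}$. So Lemma 2.4 applies at every $y\in W$, and produces a number $t$ and a gap $s$ of $\Gamma$. In the same way we obtain $t'$ and a gap $s'$ of $\Gamma'$. There are at most $n^6$ possible quadruples $(t,s,t',s')$.

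Removing $s$ and $s'$ breaks the cycle into two paths. The quadruple determines the comparison of any two indices on the same path. For either they form a span avoiding the removed gap, and Lemma 2.4 decides, or they are interior to different arcs, and (i) decides.

All points of $W$ with a given quadruple therefore order each path in the same way. Form an axis by listing the first path from farthest to nearest, followed by the second from nearest to farthest. All their orderings are single-peaked on this axis. This proves (a).

(b) Let $\mathcal G$ be the countable family of norms $N(u,z)=\max_\alpha|a_\alpha u+b_\alpha z|$, with finitely many rational coefficients, for which $N(\cdot,1)$ is constant near $0$. Let $n\ge2$, let $u_1<\dots<u_n$, and let $\pi$ be single-peaked. Translate so that $u_{\pi(1)}=0$.

We first find $N\in\mathcal G$ for which $N(u_{\pi(i)},1)$ is strictly increasing in $i$. Start with the zero function. For $i=2,\dots,n$ choose a rational $q$ strictly separating $u_{\pi(i)}$ from the earlier points. Add a large rational multiple of whichever of $(u-q)^+$, $(q-u)^+$ vanishes at the earlier points. The result is convex, is constant near $0$, and orders the points correctly. Add an integer so large that all its affine pieces $a_\alpha u+b_\alpha$ are positive on $[u_1,u_n]$. These pieces define $N$.

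Now let $N_1,N_2,\dots$ list each member of $\mathcal G$ infinitely often. Choose $z_j>0$ recursively so that $N_l(z_lu/z_j,1)$ is constant on $|u|\le j$ for all $l<j$. Then choose $\lambda_l>0$ recursively, so small that

$$\|(u,z)\|=\sum_l\lambda_lN_l(z_lu,z)$$

converges and $\lambda_lN_l(z_lu/z_j,1)\le2^{-l}\lambda_j$ whenever $|u|\le j<l$. The sum is a norm. For $|u|\le j$,

$$\|(u,z_j)\|/(\lambda_jz_j)=\kappa_j+N_j(u,1)+O(2^{-j}),$$

with $\kappa_j$ independent of $u$. If $j$ is large and $N_j=N$, the point $(0,-z_j)$ sees the points $(u_i,0)$ in the order $\pi$. □

## 3. Consistency.

Let $f=f_n$, $k=k_n$ and $v=v_n$ satisfy, for all large $n$,

$$1\le f\le k\le n,\qquad (\log n)/f\le v\le1.\tag{3.1}$$

We assume that, for some constant $C$ and all large $n$,

$$\max_i|c_{in}|\le C/f,\qquad \sum_i|c_{in}|\le C,\qquad c_{in}=0\ \text{ for } i>Ck,\qquad V_n\le Cv.\tag{3.2}$$

We also assume that, for some $r>1$ and some random variable $\zeta\ge0$,

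$$P(|\varepsilon_1|>t\mid X_1)\le P(\zeta>t)\ \text{ a.s. for all } t,\qquad E\zeta^r<\infty.\tag{3.3}$$

Mukerjee's moment condition implies (3.3). Below, $C'$ denotes constants depending only on $C$, $r$ and $E\zeta^r$.

**THEOREM 3.1.** *Under* (3.1)–(3.3), *for every norm on $R^2$ and every distribution of $X_1$,*

$$\Delta_n=o\Big(\frac{n^{1/r}}f\Big)+O\Big(v^{1-1/r}\Big(\frac kf\Big)^{1/r}+\sqrt{v\log\frac{ek}f}\Big)\quad a.s.$$

Throughout the proof we condition on the whole sequence $\{X_i\}$. The errors are then independent and centered, and the axes of Theorem 2.1 are fixed. We truncate at

$$b=(k/(fv))^{1/r}\ge1,\qquad\text{so that}\qquad b^{1-r}\le(k/f)\,b^{1-r}=vb=v^{1-1/r}(k/f)^{1/r}.\tag{3.4}$$

The next lemma is known. For a single sum it follows from von Bahr and Esseen (1965) when $r\le2$, and from Fuk and Nagaev (1971) when $r>2$. The inequality of Etemadi (1985) supplies the maximum.

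**LEMMA 3.2.** *If $\xi_1,\dots,\xi_L$ are independent and centered, with $E|\xi_i|^r\le\sigma$, then for all $s>0$*

$$P\Big(\max_{j\le L}|\xi_1+\dots+\xi_j|>s\Big)\le C_0\big(Ls^{-r}+e^{-c_0s^2/L}\big),$$

*where $C_0,c_0>0$ depend only on $r$ and $\sigma$.*

The large errors are handled by a version of the double sampling argument of Vapnik and Chervonenkis (1971).

**LEMMA 3.3.** *Almost surely, uniformly over all initial segments $A$ of all the orderings $\pi_x$ of $X_1,\dots,X_n$,*

$$\sum_{i\in A}|\varepsilon_i|\,I(|\varepsilon_i|>b)\le C'|A|\,b^{1-r}+o(n^{1/r}).$$

PROOF. Let $N$ and $t$ be powers of $2$ with $1\le t\le N^{1/r}$. Let $\mathcal A_N$ consist of the initial segments for all $x$ and all $n\le N$. This family has at most $M^{19}$ nonempty traces on any set of $M$ indices. Indeed, restriction to $i\le n$ leaves at most $M$ nonempty subsets. For each of them Theorem 2.1 gives at most $M^{16}$ axes, and each axis has at most $M^2$ intervals.

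Put

$$p_t=P(\zeta>t),\qquad u=(N^{1/r}/t)^{1/2}\ge1,\qquad D=\{i\le N:|\varepsilon_i|>t\}.$$

Let $F_{N,t}$ be the event that $|A\cap D|\ge6p_t|A|+u$ for some $A\in\mathcal A_N$, and let $D'$ be an independent copy of $D$. For a fixed $A$, Markov's inequality gives $P(|A\cap D'|\le2p_t|A|)\ge1/2$. Hence

$$P(F_{N,t})\le2P\big(|A\cap D|-3|A\cap D'|\ge u\text{ for some }A\in\mathcal A_N\big).$$

Condition on $D\cup D'$ and $D\cap D'$. An index in the intersection contributes $-2$ to the difference. The other indices of the union contribute $1$ or $-3$, independently and with equal probabilities. Since $(e^{1/2}+e^{-3/2})/2<1$, each trace reaches the level $u$ with probability at most $e^{-u/2}$.

The variable $|D\cup D'|$ is a sum of independent indicators with mean at most $\mu=2Np_t=2u^{2r}t^rp_t$. Its nineteenth moment is therefore at most $C'\mu(1+\mu)^{18}$. As $t^rp_t\le E\zeta^r$, we obtain

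$$P(F_{N,t})\le C'\,t^rp_t\,u^{38r}e^{-u/2}.$$

For fixed $t$ the values of $u$ form a geometric progression, and $\sum_tt^rp_t<\infty$ by (3.3). So only finitely many $F_{N,t}$ occur, a.s. Also $M_N=\max_{i\le N}|\varepsilon_i|=o(N^{1/r})$ a.s., by (3.3) and the Borel–Cantelli lemma.

For large $n$, with $N/2<n\le N$, the sum in the lemma is thus at most

$$2\sum_{b/2<t<M_N}t\,(6p_t|A|+u)\le C'|A|b^{1-r}+C'N^{1/(2r)}M_N^{1/2}.$$

The last term is $o(n^{1/r})$. □

For the truncated errors a union bound over all orderings would be too costly. We take a union bound over the axes and treat all orderings on one axis together.

**LEMMA 3.4.** *Let $\xi_i=\varepsilon_iI(|\varepsilon_i|\le b)-E[\varepsilon_iI(|\varepsilon_i|\le b)]$. Then*

$$\sup_x\Big|\sum_ic_{in}\xi_{\pi_x(i)}\Big|=O\big(vb+\sqrt{v\log(ek/f)}\big)\quad a.s.$$

PROOF. Put

$$L=\lceil1/v\rceil,\qquad q=f/(8k),\qquad s=K\big(b+\sqrt{L\log(ek/f)}\big).$$

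We have $Lb^{-r}\le2f/k$. So for a sufficiently large constant $K\ge2$, the bound of Lemma 3.2 is at most $q$ for any $L$ or fewer of the $\xi_i$, taken in any fixed order.

Fix an axis and renumber the $\xi_i$ along it. Divide it into blocks of length $L$, padding the last block with zeros. Scan each block from the left, keeping a running sum. Whenever this sum exceeds $s$ in absolute value, mark the current position and reset the sum to zero.

The numbers $H$ of marks in the different blocks are independent. The strong Markov property gives $P(H\ge j)\le q^j$, whence $Ee^H\le1+2eq\le e^{6q}$. An interval of at most $Ck$ positions meets at most $Ckv+2$ blocks, and $6q(Ckv+2)\le Cfv+2$. It therefore contains more than $Cfv+2+20\log n$ marks with probability at most $n^{-20}$.

There are at most $n^{18}$ choices of an axis and an interval, and $\log n\le fv$. Consequently, a.s. for all large $n$, every such interval contains at most $C'fv$ marks.

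Now let $\pi_x$ be single-peaked on the axis. Let $w_j$ be the weight it gives to position $j$, with $w_j=0$ in the padding. Along the axis the ranks first decrease and then increase. Hence $\sum_j|w_j-w_{j+1}|\le2V_n$, and $w$ vanishes outside an interval of at most $Ck$ positions.

Cut the axis after every mark and after every block. In each resulting segment the partial sums are bounded by $s+2b\le2s$. Summation by parts in each segment gives

$$\Big|\sum_jw_j\xi_j\Big|\le2s\Big(2V_n+\sum_{\text{block ends}}|w_j|+\sum_{\text{marks}}|w_j|\Big).$$

At the end of a block, $|w_j|$ is at most the block average of $|w|$ plus the variation of $w$ in the block. The first sum on the right is thus at most $C/L+2V_n$. The second is at most $C'fv\cdot C/f$. The whole expression is $O(sv)$, as required. □

PROOF OF THEOREM 3.1. Write

$$\varepsilon_i=\xi_i+\varepsilon_iI(|\varepsilon_i|>b)-E[\varepsilon_iI(|\varepsilon_i|>b)].$$

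Lemma 3.4 covers the first term. By Lemma 3.3 and (3.2), the second contributes $O(kb^{1-r}/f)+o(n^{1/r}/f)$. The third contributes at most $Cb^{1-r}E\zeta^r$. Now use (3.4). □

For weights whose size matches the length of their support we obtain an exact criterion, valid for each individual array. Consider the assumption

$$S\text{ is compact and } m \text{ is continuous on } S.\tag{3.5}$$

**THEOREM 3.5.** *Let $r>1$, $k=o(n)$ and $n^{1/r}=O(k)$. Suppose that $\max_i|c_{in}|=O(1/k)$, $c_{in}=0$ for $i>k$, and $\sum_ic_{in}\to1$. Then $\|m_n-m\|_S\to0$ a.s., for every norm on $R^2$ and every distribution satisfying* (3.3) *and* (3.5), *if and only if $V_n\to0$.*

PROOF. Necessity is Theorem 4.1(a) below. If $V_n\to0$, apply Theorem 3.1 with $f=k$ and $v=V_n+(\log n)/k$. It gives $\Delta_n\to0$ a.s.

For the bias, cover $S$ by finitely many balls of radius $\delta$ centered in $S$. Each has positive probability, so a.s. each eventually contains at least $k$ observations. Then the $k$ nearest neighbors of every $x\in S$ lie within $2\delta$ of $x$. Uniform continuity of $m$ now gives $\sum_ic_{in}m(X_{\pi_x(i)})\to m(x)$ uniformly on $S$, a.s. □

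**REMARKS 3.6.** (i) The condition $V_n\to0$ is the strong regularity condition of Lorentz (1948) for summability matrices. Monotone weights satisfy it in the setting of Theorem 3.5. The average of the *even-ranked* responses among the $k$ nearest does not. With $k\sim n^\kappa$, $1/r<\kappa<1$, this average is strongly uniformly consistent in the Euclidean plane by Mukerjee's Theorem 2.8. It can be inconsistent for the norm of Theorem 4.1.

(ii) Take bounded errors and $f=k\sim n^\kappa$, $0<\kappa<1$. The VC bound of Naszódi and Taschuk, with Hoeffding's inequality and summation by parts, gives $\Delta_n=O(V_n\sqrt{k\log n})$ a.s. This tends to zero only if $V_n=o((k\log n)^{-1/2})$. Theorem 3.1, with $r$ large, gives $O(\sqrt{V_n+(\log n)/k})$.

(iii) For weights that are spread out, the admissible variation depends on the tails. Let $f=n^\phi$, $k=n^\kappa$ and $v=n^{-\nu}$, where $1/r<\phi\le\kappa<1$ and $0<\nu<\phi$. Under (3.3) and (3.5), every array satisfying (3.2) and $\sum_ic_{in}\to1$ is consistent in the Euclidean plane. This remains true in all normed planes if $\kappa-\phi<(r-1)\nu$. If $\kappa-\phi>(r-1)\nu$, Theorem 4.1(b) shows that $\|m_n-m\|_S$ can be unbounded in probability.

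## 4. Lower bounds.

Write $|z|$ for the Euclidean length of $z\in R^2$. By a *null model* we mean a distribution in which $X_1$ has a density that is positive on $S=[0,1]^2$ and zero elsewhere, while $Y_1$ is symmetric, integrable and independent of $X_1$. In a null model $m=0$.

**THEOREM 4.1.** *For every integer $q\ge2$ and every $\eta>0$, there is a $C^\infty$ function $g$ of period $\pi$, with $\|g\|_{C^q}\le\eta$, such that*

$$\|z\|_*=|z|\,(1+g(\arg z))$$

*is a norm with the following properties.*

(a) *Suppose that $c_{in}=0$ for $i>k$, where $k=o(n)$, and that $V_n\not\to0$. Then there is a null model with $Y_1=\pm1$ in which $\|m_n-m\|_S$ does not tend to zero in probability.*

(b) *Suppose that* (3.1) *holds and $k=o(n)$. Then there are nonnegative weights, summing to one and satisfying* (3.2), *with this property. For every $r>1$ and every positive sequence $\theta_n$ with $\limsup\theta_nR_n=\infty$, there is a null model with $E|Y_1|^r<\infty$ in which $\theta_n\|m_n-m\|_S$ is not bounded in probability.*

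We first construct the norm. The idea of reserving a separate part of the unit sphere for each desired pattern comes from the three-dimensional example of Naszódi and Taschuk (2010).

**LEMMA 4.2.** *The function $g$ can be chosen so that, for every $M$, there are points $a_{jl},b_{jl}$, $1\le j,l\le M$, and points $x_s$, $s\in\{0,\dots,M\}^M$, as follows. The distances from $x_s$ to the $a_{jl}$ and $b_{jl}$ are distinct. They put the groups $j=1,\dots,M$ one after another, and within group $j$ they give the order*

$$b_{j1},\dots,b_{js_j},\ a_{j1},\dots,a_{jM},\ b_{j,s_j+1},\dots,b_{jM}.$$

PROOF. We may assume that $\eta<1/4$. Then $1+g>0$ and $1+g+g''>0$, so $\|\cdot\|_*$ is a norm whose unit circle has positive curvature.

Take disjoint open intervals $\Theta_M\subset(\pi/4,\pi/3)$. Given $M$, choose $y_1<\dots<y_M$ with $\arctan y_j\in\Theta_M$. Choose numbers $t_s$ near $1$ so that the angles $\alpha_{js}=\arctan(y_j/t_s)$ are all distinct and lie in $\Theta_M$. For $\delta>0$ prescribe

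$$g_M(\alpha_{js})=\frac{|(t_s,\ y_j+(s_j+\tfrac12)\delta)|}{|(t_s,y_j)|}-1=O(\delta).$$

Interpolate these values by fixed smooth bumps with disjoint supports in $\Theta_M$. Take $\delta$ so small that $\|g_M\|_{C^{q+M}}\le\eta2^{-M}$ and $(M+1)\delta<y_{j+1}-y_j$ for all $j<M$. Let $g=\sum_Mg_M$, extended with period $\pi$.

Put $x_s=(-t_s,0)$ and $b_{jl}=(0,-y_j-l\delta)$. Since $g=0$ on $(-\pi/2,0)$,

$$\|b_{jl}-x_s\|_*=|(t_s,y_j+l\delta)|,\qquad \|(0,y_j)-x_s\|_*=|(t_s,y_j+(s_j+\tfrac12)\delta)|.$$

Finally put $a_{jl}=(0,y_j+l\delta')$. At an angle $\alpha\in(\pi/4,\pi/3)$, the vertical derivative of the norm is $(1+g)\sin\alpha+g'\cos\alpha>0$. A sufficiently small $\delta'>0$ therefore gives the stated order. □

The next lemma transfers these configurations to a single i.i.d. design.

**LEMMA 4.3.** *Let $\lambda=\lambda_n>0$ and integers $1\le Q=Q_n\le n$ satisfy $Q\lambda=o(n)$ along a subsequence. Then there are a further subsequence and a design density, positive exactly on $S=[0,1]^2$, for which the following holds along that subsequence. The points $X_1,\dots,X_n$ determine disjoint lists of indices $A_1,B_1,\dots,A_Q,B_Q$ such that:*

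(i) *the joint law of their sizes is within $o(1)$, in total variation, of that of $2Q$ independent Poisson variables of mean $\lambda$;*

(ii) *with probability tending to one, for every choice of $0\le s_j\le|B_j|$, $j\le Q$, some $\pi_x$ with $x\in S$ begins with the groups $A_1\cup B_1,\dots,A_Q\cup B_Q$ in turn, the list $A_j$ being inserted after the first $s_j$ members of $B_j$.*

PROOF. Thin the subsequence until $\sum_n(2Q\lambda/n+n^{-2})<1$, and choose disjoint discs $U_n$ in the left half of $S$. For each $n$ take the configuration of Lemma 4.2 with $M=n^3$. Shrink it and translate it to the center of $U_n$, so that every point outside $U_n$ is at least twice as far from each $x_s$ as all the $a_{jl},b_{jl}$ are. Surround the points $a_{jl},b_{jl}$ with $j\le Q$ by disjoint discs, so small that all the strict comparisons of distances persist.

Spread mass $\lambda/(nM)$ uniformly over each small disc, and mass $n^{-2}$ over the rest of $U_n$. Spread the remaining mass over $S\setminus\bigcup_nU_n$. Let $A_j$ and $B_j$ list the observations in the discs around the $a_{jl}$ and the $b_{jl}$, by increasing $l$ and then by index.

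With probability at least $1-2/n$, no small disc in $U_n$ receives two observations and the rest of $U_n$ receives none. This gives (ii).

The total size of the lists is binomial with parameters $n$ and $p=2Q\lambda/n\to0$. Its total variation distance from the Poisson law of mean $np$ is at most $p$ [Barbour and Hall (1984)]. Given the total, the allocation to the $2Q$ lists is multinomial with equal probabilities. This gives (i). □

PROOF OF THEOREM 4.1. By Lemma 4.3(i) we may compute with independent Poisson sizes, at the cost of $o(1)$ in probability.

(a) Enlarge $k$ if necessary so that it is an integer tending to infinity. Apply Lemma 4.3 with $\lambda=1$ and $Q=k+1$, along a subsequence on which $V_n$ is bounded away from zero. With probability tending to one the groups fill the first $k+1$ ranks, so we may regard the sequence of groups as infinite.

Call the rank $i$ *free* if a group with $|A_j|=|B_j|=1$ occupies ranks $i$ and $i+1$. The nonzero group sizes are i.i.d., have finite mean, and equal $1$ with positive probability. So every nonnegative integer is a renewal epoch with positive probability, and by the renewal theorem these probabilities have a positive limit. Hence $P(i\text{ is free})\ge\gamma$ for all $i$, with an absolute constant $\gamma>0$.

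By (ii), the pairs at the free ranks can be ordered independently of one another. Thus two values of $m_n$ on $S$ differ by

$$D=\sum_{i\le k,\ i\text{ free}}|c_{in}-c_{i+1,n}|\,|\varepsilon_i'-\varepsilon_i''|,$$

where $\varepsilon_i',\varepsilon_i''$ are the two responses of the pair. We have $ED\ge\gamma V_n$ and $D\le2V_n$, so $P(D\ge\gamma V_n/2)\ge\gamma/4$. Therefore

$$P(\|m_n\|_S\ge\gamma V_n/4)\ge\gamma/4-o(1)$$

along the subsequence. This proves (a).

(b) Put $L=\lceil1/v\rceil$, $J=\lceil fv\rceil$ and $G=\lceil k/f\rceil+1$. Then $J\to\infty$, $f\le JL\le4f$ and $JGL\le12k$. For large $n$ define

$$c_{in}=\frac1{JL}\quad\text{if } i\le JGL\ \text{ and }\ i\equiv1,\dots,L\pmod{GL},$$

and $c_{in}=0$ otherwise. These weights sum to one, and $V_n\le2/L\le2v$. So (3.2) holds.

We first prove a claim. Suppose that the errors are i.i.d., symmetric and independent of the design, and that along a subsequence the numbers $t=t_n>0$ satisfy

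$$P(\varepsilon_1+\dots+\varepsilon_L\ge t)\ge1/(8G).\tag{4.1}$$

Take the design and further subsequence of Lemma 4.3, with $\lambda=4GL$ and $Q=J$. The claim is that

$$P(\|m_n\|_S\ge vt/6400)\to1.\tag{4.2}$$

With probability tending to one, the $J$ groups together fill at least $JGL$ ranks, while the first $\lfloor J/16\rfloor$ fill at most $JGL$ ranks. Call one of the latter groups *good* if $|A_j|,|B_j|\ge GL$. By Chebyshev's inequality this has probability at least $(7/9)^2$. So with probability tending to one there are at least $J/40$ good groups.

Condition on a design with these properties and with (ii). Then $m_n$ takes on $S$ all the values $\sum_jT_j(s_j)$, where $T_j(s_j)$ is the contribution of group $j$. Consequently

$$2\|m_n\|_S\ge\sum_j\big(\max T_j-\min T_j\big).\tag{4.3}$$

In a good group consider the insertions $s_j=lL$, $0\le l<G$. Each of the first $GL$ members of $A_j$ receives a nonzero weight under exactly one of these insertions. Each insertion gives a nonzero weight to exactly $L$ of them. Hence

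$$JL\,T_j(lL)=Z_l+Z_l',$$

where the $Z_l$ are independent sums of $L$ errors and are independent of the vector $(Z_l')$.

Condition on $(Z'_l)$ and let $l_0$ minimize $Z_l'$. By symmetry and (4.1), the probability that $Z_{l_0}\le0$ and $Z_l\ge t$ for some $l\ne l_0$ is at least

$$\tfrac12\big[1-(1-1/(8G))^{G-1}\big]\ge\tfrac12(1-e^{-1/16})>\tfrac1{34}.$$

On this event the $j$th term of (4.3) is at least $t/(JL)$. The events for different groups are independent, so with probability tending to one at least $J/1600$ of them occur. Since $L\le2/v$, this proves (4.2).

It remains to choose the errors. For one of the three terms of (1.1), there is a subsequence $n_j$ along which $\theta_n$ times that term is at least $4^j$.

*The third term.* Take standard normal errors and $t=\sqrt L\,\Phi^{-1}(1-1/(8G))$. Then (4.1) holds, and $vt\ge c\sqrt{v\log(ek/f)}$ for an absolute $c>0$. Apply (4.2).

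*The second term.* Let $\ell_j$ be the value of $GL$ at $n_j$, and put $t_{n_j}=2^{-j}\ell_j^{1/r}$. Let $I_j$ be independent indicators with means $1/\ell_j$. Give the errors the symmetric law with

$$|\varepsilon|=\sup_jt_{n_j}I_j.\tag{4.4}$$

Then $E|\varepsilon|^r\le\sum_j2^{-jr}<\infty$. At $n=n_j$, the largest modulus among $L$ errors is at least $t$ with probability at least $1-e^{-1/G}\ge1/(2G)$. Given such moduli, that error is positive and the sum of the others is nonnegative with probability at least $1/4$. So (4.1) holds. Since $vt\ge2^{-j}v^{1-1/r}(k/f)^{1/r}$, we have $\theta_nvt\ge2^j$, and (4.2) applies.

*The first term.* Use (4.4) with $\ell_j=n_j$, and the uniform design. Evaluate $m_n$ at the observation whose error has the largest modulus. That observation has rank one, and hence weight at least $1/(4f)$. By the same sign argument,

$$P\big(\|m_n\|_S\ge2^{-j}n^{1/r}/(4f)\big)\ge(1-e^{-1})/4\qquad\text{at } n=n_j.$$

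In each case $\theta_n\|m_n-m\|_S$ is not bounded in probability. □

## 5. Concluding remarks.

In the Euclidean plane, uniform consistency places no restriction on the oscillation of the weights. In a general normed plane it does, and (1.1) gives the exact cost in terms of the size, support and variation of the weights and the order of the moment. The proof of Theorem 3.1 is conditional on the design. It therefore also covers fixed or dependent designs with conditionally independent, centered errors dominated by $\zeta$, as in Section 3 of Mukerjee (1993).

Our lower bounds hold along subsequences. The design may depend on the weights and on $\theta_n$, and its density is not claimed to be bounded. Theorem 3.5 is a criterion for each array, whereas Theorem 4.1(b) establishes sharpness over the class (3.2).

We have not tried to reduce the exponent $16$. Theorem 2.1(a) has no analogue for all norms on $R^3$, since it would force the balls to have finite VC dimension. Taking one point $a_{jl}$ and two points $b_{jl}$ from each group in Lemma 4.2 gives $3^{\lfloor n/3\rfloor}$ orderings of $n$ points. We do not know the largest exponential growth rate for smooth norms of positive curvature; it lies between $3^{1/3}$ and $2$.
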